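# Thom's Gradient Conjecture for Multi-Objective and Multi-Objective Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-gradient methods recompute the weights of their objectives at every point, so their trajectories need not follow the gradient of any fixed function. We determine the leading-order behavior of these trajectories for any finite number of real-analytic objectives, without convexity or non-degeneracy assumptions. Every bounded trajectory that does not stop approaches a Pareto stationary point from a definite direction, either at an exact exponential rate or by an exact power law with rational exponent. This proves the multi-objective form of Thom's gradient conjecture, whose single-objective case is due to Kurdyka, Mostowski and Parusiński. The result also holds for discrete iterates with suitable diminishing step sizes. For multi-objective bi-level optimization, it shows that the flow of the first-order FORUM method converges without momentum on the weights. In contrast, we give three quartic objectives on which every fixed momentum rate produces a periodic orbit that avoids all Pareto stationary points.

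## 1 Introduction

We consider the Multi-Objective Bi-Level Optimization (MOBLO) problem
$$\min_{\alpha\in\mathbb R^n,\ \omega\in\mathbb R^p}\ \big(F_1(\alpha,\omega),\dots,F_m(\alpha,\omega)\big)\quad\text{s.t.}\quad \omega=\omega^*(\alpha):=\arg\min_{\omega'} f(\alpha,\omega'),\tag{1}$$
where the Upper-Level (UL) objectives $F_i$ may be non-convex and the Lower-Level (LL) objective $f$ is strongly convex in $\omega$. When the $F_i$ do not depend on $\omega$, this is ordinary Multi-Objective Optimization (MOO).

Gradient-based methods for (1) [1–4] move along a weighted sum of gradients, with weights given by a quadratic program. Ye et al. [1] point out that these weights are not known to settle down. They argue that convergence requires them to do so, and their FORUM method therefore smooths the weights by momentum. This raises a basic question. Does the rule that selects the weights stabilize the motion by itself, or can competing objectives steer the iterates around their limit forever?

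For $m=1$ this is Thom's gradient conjecture: a convergent gradient trajectory of an analytic function has a limiting secant direction. It was proved in [5]. That proof uses a single potential, which is unavailable for $m\ge2$. The multi-gradient field need not even be Lipschitz [6]. The MOBLO guarantees in Table 1 concern stationarity residuals or cluster points, and do not describe the approach to a limit.

**Table 1.** Guarantees for non-convex objectives. $K$ and $T$ count UL and LL steps, and $\Gamma$ decays exponentially. The last two rows assume analytic data and bounded trajectories.

| Work | Objectives | Guarantee |
|---|---|---|
| FORUM [1] | any $m$ | best squared KKT residual $O(K^{-1/4}+\Gamma(T))$ |
| gMOBA [3] | any $m$ | cluster points are Pareto stationary |
| WC-MHGD [4] | any $m$ | average squared residual $O(1/K)$ |
| Kurdyka et al. [5] | $m=1$ | limit direction |
| This paper | any $m$ | limit direction and exact rate |

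Our contributions are as follows.

- We prove the gradient conjecture for multi-gradient descent and identify the leading term of every bounded trajectory (Theorem 1).
- We show that the FORUM flow without momentum converges to a Pareto stationary point of (1), either exponentially fast or by an exact power law (Theorem 2).
- We show that momentum on the weights can destroy convergence, at every fixed ratio of momentum coefficient to step size (Theorem 3).

## 2 Related Works

**Multi-Objective Optimization.** The multi-gradient direction is studied in [7, 8], and its flow in [9]. For non-convex objectives, the squared residual of the best iterate is $O(1/K)$ [10]. The same holds for a wide class of aggregation rules [11]. Momentum on the weights was proposed in [12] for stochastic problems.

**Multi-Objective Bi-Level Optimization.** The methods in [2–4] aggregate approximate hypergradients. FORUM [1] avoids second derivatives by combining the value-function constraint with a dynamic barrier [13, 14].

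**Gradient Trajectories.** Łojasiewicz [15] proved that bounded analytic gradient trajectories converge, and Kurdyka [16] extended this to o-minimal structures. Following [5], Choi and Hung [17] classified convergence rates and treated evolution equations. Recent preprints address trajectories going to infinity [18] and non-oscillation [19, 20]. All of these concern one potential.

From [5] we take the control function "potential divided by a power of the distance", the finiteness of the relevant exponents, and the use of a second Łojasiewicz inequality. Selecting points of least slope is an idea from [16], and Lemma 2 is a version of the Bochnak–Łojasiewicz inequality [21].

The new step is to replace the potential by the remaining energy $E(t)=\int_t^\infty\|\dot x\|^2$. We treat $E$ as a free variable, constrained only by $E\le F_i(x)-F_i(x^*)$. The slacks in these constraints are monotone along subanalytic arcs, and their radial derivatives control their transversal derivatives. No information on how the weights vary is needed.

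## 3 The Multi-Gradient Dynamics

### 3.1 Reformulation of MOBLO

Let $z=(\alpha,\omega)$ and $q(z)=f(z)-f(\alpha,\omega^*(\alpha))$. The feasible set of (1) is the graph
$$\mathcal G=\{(\alpha,\omega^*(\alpha))\}=\{q=0\}.$$
Thus (1) is an MOO problem on the manifold $\mathcal G$. Equivalently, it is the MOO problem on $\mathbb R^n$ with objectives $\Phi_i(\alpha)=F_i(\alpha,\omega^*(\alpha))$.

To cover both forms, we consider objectives $F_i$ on a submanifold $\mathcal M\subset\mathbb R^N$, with gradients $\nabla^{\mathcal M}F_i$ for the induced metric. A point is *Pareto stationary* if the convex hull of these gradients contains $0$. The two forms have the same Pareto stationary points.

### 3.2 Multi-Gradient Aggregation

Let $\Delta$ be the probability simplex in $\mathbb R^m$, and define
$$\lambda(x)\in\arg\min_{\lambda\in\Delta}\Big\|\sum_i\lambda_i\nabla^{\mathcal M}F_i(x)\Big\|,\qquad g(x)=\sum_i\lambda_i(x)\nabla^{\mathcal M}F_i(x).$$
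The optimality condition for this problem gives
$$\langle\nabla^{\mathcal M}F_i(x),g(x)\rangle\ge\|g(x)\|^2\quad\text{for all }i.\tag{2}$$
The multi-gradient flow is
$$\dot x=-g(x).\tag{3}$$
For $\mathcal M=\mathbb R^N$, the multi-gradient descent algorithm is
$$x_{k+1}=x_k-\mu_kg(x_k),\qquad t_k:=\textstyle\sum_{j<k}\mu_j.\tag{4}$$

For $\rho>0$, the FORUM direction with exact LL solutions and no momentum is
$$D(z)=\arg\min_v\ \max_i\langle\nabla F_i(z),v\rangle+\tfrac12\|v\|^2\quad\text{s.t.}\quad\langle\nabla q(z),v\rangle\le-\tfrac\rho2\|\nabla q(z)\|^2.\tag{5}$$
On $\mathcal G$ this constraint is vacuous, and we replace it by $v\in T_z\mathcal G$. A *FORUM trajectory* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot z=D(z)$ almost everywhere. We never assume uniqueness of trajectories.

## 4 Analysis

### 4.1 Convergence Analysis

**Assumption 1.** $\mathcal M$ is a closed real-analytic submanifold of $\mathbb R^N$, and each $F_i$ is real-analytic on $\mathcal M$.

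This covers polynomial losses, as well as networks with tanh, sigmoid or softplus activations under squared or cross-entropy loss.

**Theorem 1.** *Under Assumption 1, let $x(t)$, $t\ge0$, be a bounded solution of (3) that is not eventually constant. Then $x(t)$ converges to a Pareto stationary point $x^*$. From some time on, the secant $(x(t)-x^*)/\|x(t)-x^*\|$ traces a curve of finite length. Moreover, there are a rational $\ell\ge2$, a number $a>0$ and a vector $v\ne0$ such that*
$$x(t)-x^*=\begin{cases}e^{-2at}\,(v+o(1)),&\ell=2,\\ t^{-1/(\ell-2)}\,(v+o(1)),&\ell>2.\end{cases}\tag{6}$$
*The same conclusions hold, with $t=t_k$, for bounded iterates of (4) that are not eventually constant, provided that $\mu_k>0$, $t_k\to\infty$, and $\mu_k=O(t_k^{-\chi})$ for some $\chi>2$.*

The proof is in Appendix B.4. The step-size condition holds for $\mu_k=\mu_0(k+1)^{-\tau}$ with $2/3<\tau\le1$. For the flow, the proof also gives $\int_t^\infty\|g\|^2\sim a\|x(t)-x^*\|^\ell$. When $\ell>2$, the best squared residual up to time $t$ is therefore $O(t^{-2-2/(\ell-2)})$.

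**Remark 1.** Convergence of the point is only a preliminary step. The limit direction depends on the exact constant in (2), and cannot follow from sufficient decrease alone. To see this, fix a small $\epsilon>0$ and take on $\mathbb C\cong\mathbb R^2$
$$F_j(x)=\tfrac12|x|^2+\tfrac12\operatorname{Re}(\bar\xi_jx^2),\qquad \xi_j=2\epsilon e^{2\pi\mathrm ij/3},\quad j=1,2,3.$$
Then $\nabla F_j=x+\xi_j\bar x$, and the convex hull of these gradients contains $(1+\mathrm i\epsilon)x$. So $x(t)=e^{-(1+\mathrm i\epsilon)t}$ follows a convex combination of negative gradients, and $\frac d{dt}F_j\le-(1-3\epsilon)|\dot x|^2$ for every $j$. Yet it spirals forever.

We next turn to the bi-level problem.

**Assumption 2.** The functions $F_i$ and $f$ are real-analytic on $\mathbb R^{n+p}$, and $f(\alpha,\cdot)$ is $c$-strongly convex for all $\alpha$.

Under this assumption $\omega^*$ is analytic, by the implicit function theorem. Hence Theorem 1 applies to multi-gradient descent with the exact hypergradients $\nabla\Phi_i$. The next result treats the first-order dynamics (5), whose barrier multiplier can be unbounded.

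**Theorem 2.** *Under Assumption 2, every bounded FORUM trajectory converges to a point $z^*=(\alpha^*,\omega^*(\alpha^*))$ with $0\in\operatorname{conv}\{\nabla\Phi_i(\alpha^*)\}$. Either $\|z(t)-z^*\|$ decays at least exponentially, or*
$$z(t)-z^*=t^{-1/(\ell-2)}(v+o(1))$$
*for a rational $\ell>2$ and a vector $v\ne0$.*

The proof is in Appendix B.5.

### 4.2 Effect of Momentum

With step size $\mu$ and the update $\tilde\lambda^k=(1-\beta)\tilde\lambda^{k-1}+\beta\lambda(x_k)$, the small-step dynamics at a fixed ratio $\gamma=\beta/\mu$ are
$$\dot x=-\sum_i\tilde\lambda_i\nabla F_i(x),\qquad \frac{d\tilde\lambda}{dt}=\gamma\,(\lambda(x)-\tilde\lambda).\tag{7}$$

**Theorem 3.** *There are three polynomials of degree four on $\mathbb R^4$ such that, for every $\gamma>0$, system (7) has a non-constant periodic solution along which $\|g(x)\|\ge\min\{\gamma,1/\gamma\}/60$.*

The proof is in Appendix C. This does not contradict the theorem in [1], where $\beta/\mu\to0$. It shows that, for every fixed positive ratio, smoothing the weights can introduce a failure that the unsmoothed flow never has.

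## 5 Conclusion

For analytic objectives, the minimum-norm rule forces a limit direction and an exact rate, however the weights vary. Momentum on the weights is unnecessary for the convergence of the FORUM flow, and at a fixed rate it can create cycles.

We have not treated constant step sizes, truncated LL solves, or the limit direction in the exponential case of Theorem 2. We also do not claim that the cycles of Theorem 3 are attracting. Whether the weights themselves converge when the multiplier at $x^*$ is not unique remains open.

# Appendix

## A Additional Materials

### A.1 Subanalytic Functions

*Definable* means globally subanalytic. We use the following facts from [22, 23].

- **(F1)** Definable sets include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products and projections. A definable subset of $\mathbb R$ is a finite union of points and intervals.
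- **(F2)** One can choose a point definably from each member of a definable family of non-empty sets. A definable function on an open set is $C^1$ outside a closed, nowhere dense, definable set.
- **(F3)** Near $s=0^+$, a definable function of $s$ either vanishes identically or has a convergent Puiseux expansion $c s^b+\cdots$ with $c\ne0$ and $b\in\mathbb Q$. The expansion can be differentiated termwise. We call $b$ the *exponent*. Only finitely many exponents occur in a definable family.

### A.2 Functions of Two Scales

A statement holds *for $s\ll\tau$* if, for every sufficiently small $\tau>0$, it holds for all $s>0$ below a threshold depending on $\tau$.

**Lemma 1.**

*(a) For a definable property of $(s,\tau)$, either it or its negation holds for $s\ll\tau$. Whichever one does also holds on a region $\{0<\tau<\tau_0,\ 0<s<\tau^M\}$.*

*(b) Let $G(s,\tau)$ be definable and non-zero for $s\ll\tau$. There are $b\in\mathbb Q$, $\epsilon>0$ and a non-vanishing definable $G_0$ such that, for each fixed small $\tau$ and $s\to0$,*
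$$G=s^b(G_0(\tau)+o(1)),\quad s\partial_sG=s^b(bG_0(\tau)+O(s^\epsilon)),\quad\partial_\tau G=s^b(G_0'(\tau)+o(1)).$$

*(c) For every definable $G$ there is a constant $C$ such that $|\partial_\tau G|\le C|G|/\tau$ for $s\ll\tau$. If $G$ is bounded, there is $\epsilon>0$ such that $|\partial_sG|\le s^{\epsilon-1}$ and $|\partial_\tau G|\le\tau^{\epsilon-1}$ for $s\ll\tau$.*

*Proof.* (a) Apply (F1) first in $s$ and then in $\tau$. The threshold, capped at $1$, is a positive definable function of $\tau$. By (F3) it exceeds some $\tau^M$.

(b) By (a) and (F2), $G$ is $C^1$ on a region as in (a). The exponent of $G(\cdot,\tau)$ takes finitely many values, each on a definable set. It is therefore a constant $b$ for small $\tau$.

Let $G_0$ be the leading coefficient and put $H=s^{-b}G-G_0$. The same reasoning shows that $H$ vanishes or has a constant positive exponent. This gives the first two formulas.

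For the third, suppose that $\lim_{s\to0}\partial_\tau H\ne0$ for arbitrarily small $\tau$. By definability and (F2), $|\partial_\tau H|$ is then bounded below by a positive constant on a rectangle $(0,s_1)\times[\tau_1,\tau_2]$ where $H$ is $C^1$. The mean value theorem contradicts $H(s,\tau_2)-H(s,\tau_1)\to0$.

(c) The case $G=0$ is trivial. Otherwise (F3) shows that $\tau G_0'/G_0$ is bounded, which gives the first claim. If $G$ is bounded, then either $b>0$, or $b=0$ and $G_0$ is bounded. In the latter case $G_0'=O(\tau^{\epsilon-1})$ for some $\epsilon>0$. Both bounds now follow from (b) after decreasing $\epsilon$. ∎

## B Convergence Analysis

### B.1 A General Criterion

Theorems 1 and 2 both follow from the next statement.

**Proposition 1.** *Under Assumption 1, let $x:[t_0,\infty)\to\mathcal M$ and $E:[t_0,\infty)\to(0,\infty)$ be locally absolutely continuous. Suppose that $E\to0$ and that $x^*$ is a cluster point of $x$. Suppose also that there are a measurable $d(t)\in\mathbb R^N$ and $\eta(t)=O(t^{-\chi})$, with $\chi>2$, such that almost everywhere:*

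- **(C1)** $F_i(x)-F_i(x^*)\ge E$ *for all $i$;*
- **(C2)** $\operatorname{dist}\big(d,\operatorname{conv}\{\nabla^{\mathcal M}F_i(x)\}\big)\le E^2$;
- **(C3)** $\|\dot x+d\|\le\eta\|d\|$ *and* $\big|\dot E+\|d\|^2\big|\le\eta\|d\|^2$.

*Then $x(t)$ satisfies the conclusions of Theorem 1, and $E\sim a\|x-x^*\|^\ell$.*

Translate so that $x^*=0$ and $F_i(0)=0$. Choose a small closed ball $B$ about $0$ on which $\mathcal M$, the $F_i$ and their gradients are definable, and $|F_i(x)|\le C\|x\|$. Let $X$ be the definable set of tuples $(x,\lambda,d,E)$ satisfying
$$x\in\mathcal M\cap B,\quad\lambda\in\Delta,\quad0<E\le\min_iF_i(x),\quad\Big\|d-\sum_i\lambda_i\nabla^{\mathcal M}F_i(x)\Big\|\le E^2.$$
On $X$ we write
$$r=\|x\|,\qquad u=x/r,\qquad\kappa=r\|d\|/E,\qquad\delta_i=F_i(x)-E.$$
Thus $0<E\le Cr$ and $0\le\delta_i\le Cr$. When $d\ne0$, let $\psi\in[0,\pi]$ be the angle between $d$ and $u$.

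The slices of $X$ with fixed $(r,E)$ are compact. If a point of $X$ depends differentiably on parameters, then every directional derivative $\partial$ satisfies
$$\sum_i\lambda_i\,\partial F_i=\partial E+\sum_i\lambda_i\,\partial\delta_i\le\langle d,\partial x\rangle+E^2\|\partial x\|.\tag{8}$$
All auxiliary exponents $\epsilon$ below are taken rational.

### B.2 Lemmas

**Lemma 2.** *Along a definable arc in $X$ parametrized by $r\to0^+$, the exponent $b$ of $E$ satisfies $1\le b\le\lim\kappa$. Consequently, $\kappa\ge1/2$ at all points of $X$ with $r$ small.*

*Proof.* The bound $E\le Cr$ gives $b\ge1$. Since $u$ is bounded, (F3) gives $ru'\to0$, and so $\|x'\|\to1$. Each $\delta_i$ is non-negative and tends to zero, so $\delta_i'\ge0$ for small $r$. Thus (8) yields
$$(b+o(1))E/r=E'\le(1+o(1))(\|d\|+E^2).$$
This proves the first claim. If points with $\kappa<1/2$ existed for arbitrarily small $r$, then (F1) and (F2) would give an arc of such points, a contradiction. ∎

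**Lemma 3.** *There are $\theta\in(0,1)$ and $r_0>0$ such that $\|d\|\ge E^{1-\theta}$ on $X\cap\{r<r_0\}$.*

*Proof.* First consider $E\ll r$. If the slices are empty there, this region needs no argument. Otherwise choose definably a minimizer of $\|d\|$ in each slice.

By Lemma 1(c), there is $\epsilon\in(0,1)$ such that $\partial_Ex$ and all $\partial_EF_i$ are $O(E^{2\epsilon-1})$. Fix a small $r$, let $E\to0$, and set
$$\partial=\partial_E+E^{\epsilon-1}\partial_r.$$
Then $\|\partial x\|=O(E^{\epsilon-1})$. By Lemma 1(b), $F_i=E^{b_i}(G_i(r)+o(1))$ with $b_i\ge0$ and $G_i>0$.

- If $b_i>0$, then $\partial F_i=(b_i+o(1))F_i/E\ge b_i/2$.
- If $b_i=0$, then $0<G_i(r)\le Cr$, so $G_i'(r)>0$ for small $r$. Hence $\partial F_i=E^{\epsilon-1}(G_i'(r)+o(1))\to\infty$.

The left side of (8) is therefore bounded below by a positive constant. It follows that $\|d\|\ge E^{1-\epsilon/2}$ for $E\ll r$. By minimality and Lemma 1(a), this holds at all points of $X$ with $r$ small and $E<r^M$, for some $M\ge1$.

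If instead $E\ge r^M$, Lemma 2 gives $\|d\|\ge E/(2r)\ge E^{1-1/M}/2$. Take $\theta=\min\{\epsilon/2,1/(2M)\}$ and $r_0$ small. ∎

**Lemma 4.** *There is a finite set $\mathcal B\subset\mathbb Q_{\ge0}$ with the following properties.*

*(a) For each $h>0$ there are $b(h)\in\mathcal B$ with $b(h)\le h$, and $c_h>0$, such that $E<c_hr^{b(h)}$ implies $\kappa>h$ on $X$ when $r$ is small.*

*(b) For each positive $\ell\in\mathcal B$ there is $\epsilon>0$ such that $E\le r^{\ell-\epsilon}$ implies $\kappa\ge\ell-r^\epsilon$ on $X$ when $r$ is small.*

*Proof.* (a) Define
$$e_h(r)=\inf\big(\{1\}\cup\{E:(x,\lambda,d,E)\in X,\ \|x\|=r,\ \kappa\le h\}\big).$$
By Lemma 3, $\kappa\le h$ implies $E\ge(r/h)^{1/\theta}$, so $e_h(r)>0$. By (F3), the exponents $b(h)$ of these functions form a finite set $\mathcal B$.

If $b(h)>0$, choose a definable arc with $\kappa\le h$ and $e_h\le E\le2e_h$. Lemma 2 then gives $b(h)\le h$. Finally, choose $c_h$ so that $c_hr^{b(h)}\le e_h(r)$ for small $r$.

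(b) Choose a rational $\ell'<\ell$ that exceeds every element of $\mathcal B$ below $\ell$. For each $h\in(0,\ell)$, part (a) shows that $E\le r^{\ell'}$ implies $\kappa>h$ when $r$ is small. Hence the supremum of $(\ell-\kappa)_+$ over $\{\|x\|=r,\ E\le r^{\ell'}\}$ tends to zero with $r$. It is definable, so it is at most $r^\epsilon$ for some $\epsilon\in(0,\ell-\ell')$. ∎

**Lemma 5.** *Fix a rational $\ell\ge1$ and $a>0$, and set*
$$w=\frac{E}{ar^\ell}-1,\qquad\mathcal D=|\kappa-\ell|+1-\cos\psi.$$
*For every sufficiently small $\epsilon>0$, we have $w_+^{2-\epsilon}\le\mathcal D+r^\epsilon$ at all points of $X$ with $r$ and $|w|$ small.*

*Proof.* We may assume $w>0$. It suffices to prove $\mathcal D\ge w^{2-\epsilon}$ on the slices with $r\ll w$. Indeed, Lemma 1(a) extends this to $r<w^M$, and outside that region $w\le r^{1/M}$.

If these slices are non-empty, choose definably a minimizer of $\mathcal D$ in each. We may assume $\mathcal D\le1$, so that $\kappa\le\ell+1$. Put $\Lambda=\sum_i\lambda_i\delta_i/E$. Below, $w$ is fixed and small, $o(1)$ refers to $r\to0$, and $C$ does not depend on $w$.

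*Radial derivative.* We have $r\partial_rE=\ell E$ and $\partial_rx=u+o(1)$. Each $\delta_i$ either vanishes or has exponent at least $1$ in $r$, so $r\partial_r\delta_i\ge\delta_i/2$. Apply (8) with $\partial=r\partial_r$ and divide by $E$. This gives $\ell+\Lambda/2\le\kappa+o(1)$, and hence
$$\Lambda\le2\mathcal D+o(1).\tag{9}$$

*Transversal derivative.* We have $\partial_wE=E/(1+w)$, and $\partial_wx=r\,\partial_wu$ is orthogonal to $u$. Lemma 1(c) gives $|\partial_w\delta_i|\le C\delta_i/w$, and $\|\partial_wu\|\le w^{\epsilon-1}$ for some $\epsilon\in(0,1)$. Applying (8) with $\partial=\partial_w$ gives
$$\frac1{1+w}\le\frac{C\Lambda}w+\kappa\,w^{\epsilon-1}\sin\psi+o(1).$$
Using (9) and $\sin^2\psi\le2\mathcal D$, we obtain
$$\tfrac12\le C\,\mathcal D/w+C\sqrt{\mathcal D}\,w^{\epsilon-1}+o(1).$$
If $\mathcal D<w^{2-\epsilon}$ held for $r\ll w$, we would get $\frac12\le Cw^{1-\epsilon}+Cw^{\epsilon/2}$ for all small $w$. This is impossible, so Lemma 1(a) completes the proof. ∎

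### B.3 Proof of Proposition 1

We discard initial time intervals whenever convenient, and assume $\eta\le1/3$. While $x(t)\in B$, conditions (C1) and (C2) give a point of $X$ for almost every $t$.

**Step 1: convergence.** While $r<r_0$, Lemma 3 and (C3) give
$$\|\dot x\|\le\tfrac43\|d\|\le-2\dot E/\|d\|\le-\tfrac2\theta\tfrac d{dt}E^\theta.$$
Choose a time at which both $r$ and $2E^\theta/\theta$ are below $r_0/2$. After that time the curve stays in the ball of radius $r_0$ and has finite length. It therefore converges to its cluster point $0$, and $r\le2E^\theta/\theta$.

Since $\int\|d\|^2<\infty$, condition (C2) gives $\bar\lambda\in\Delta$ with $\sum_i\bar\lambda_i\nabla^{\mathcal M}F_i(0)=0$. By (C1), $E\le\sum_i\bar\lambda_iF_i(x)=O(r^2)$. Altogether,
$$(\theta r/2)^{1/\theta}\le E\le Cr^2.\tag{10}$$

**Step 2: change of time.** Define $\sigma$ by $d\sigma=\|d\|\,dt/r$, starting at $\sigma=0$. By (C2) and Lemma 3, this change of variable is locally bi-Lipschitz. With primes denoting derivatives in $\sigma$, (C3) gives
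$$(\log E)'\le-(1-\eta)\kappa,\quad|(\log r)'+\cos\psi|\le\eta,\quad\|u'\|\le\sin\psi+\eta,\quad t'=\frac{r^2}{\kappa E}.\tag{11}$$
Since $r\to0$, we have $\sigma\to\infty$. Since $\kappa\ge1/2$, $E$ decays exponentially in $\sigma$, and by (10) so does $r$.

By (10) and (11), $\int_0^\sigma\kappa=O(1+\log(1/r))=O(1+\sigma)$ and $t'\ge1/(C\kappa)$. The inequality $\sigma^2\le\int_0^\sigma\kappa\cdot\int_0^\sigma\kappa^{-1}$ then gives $\sigma=O(t)$. Hence $\eta=O(\sigma^{-\chi})$.

**Step 3: the exponent.** Let $h>0$ with $h\notin\mathcal B$, so that $b(h)<h$. We claim that
$$\liminf E/r^{b(h)}>0\qquad\text{or}\qquad E=O(r^{\tilde h})\ \text{ for all }\tilde h<h.\tag{12}$$
If the first alternative fails, the curve visits the open region $E<c_hr^{b(h)}$ at arbitrarily late times. For $\tilde h\in[b(h),h)$, Lemma 4(a) and (11) show that in this region, at late times,
$$\big(\log(E/r^{\tilde h})\big)'\le-(1-\eta)h+(1+\eta)\tilde h<0.$$
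The choice $\tilde h=b(h)$ shows that the curve stays in the region. The other choices give the second alternative.

By (10), the second alternative is impossible for $h>1/\theta$. So there is a least $\ell\in\mathcal B$ with $\liminf E/r^\ell>0$, and (10) gives $\ell\ge2$. For $h<\ell$ the first alternative fails, so $E=O(r^{\tilde h})$ for all $\tilde h<\ell$.

Lemma 4(b) now gives $\kappa\ge\ell-r^\epsilon$ at late times. With $\mathcal D$ as in Lemma 5, (11) yields
$$\big(\log(E/r^\ell)\big)'\le-(1-\eta)(\kappa-\ell)-\ell(1-\cos\psi)+2\ell\eta\le-\tfrac12\mathcal D+C\sigma^{-\chi}.$$
The function $\log(E/r^\ell)$ is bounded below, so $E/r^\ell$ converges to some $a>0$. Set $w=E/(ar^\ell)-1$. Integrating and using $\log(1+w)\le w$, we obtain
$$0\le\int_\sigma^\infty\mathcal D\le2w(\sigma)+C\sigma^{1-\chi}.\tag{13}$$

**Step 4: the direction.** Put $J=\mathcal D+\sigma^{-\chi}$ and $I(\sigma)=\int_\sigma^\infty J$. Since $\chi>2$, we can take $\epsilon$ in Lemma 5 so small that $(\chi-1)(2-\epsilon)\ge\chi$. For large $\sigma$, both $w_+^{2-\epsilon}$ and $(\sigma^{1-\chi})^{2-\epsilon}$ are then at most $J$.

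By (13), $I^{2-\epsilon}\le CJ$. Since $I'=-J$,
$$\sqrt J=J/\sqrt J\le-C\,I^{\epsilon/2-1}I'.$$
Thus $\sqrt J$ is integrable. By (11), $\|u'\|\le\sqrt{2J}+\eta$, so the secant $u$ has finite length and converges.

**Step 5: the rate.** For large $\sigma$ we have $w_+\le w_+^{1-\epsilon/2}\le\sqrt J$, and (13) gives $w\ge-C\sigma^{1-\chi}$. So $w$ is integrable, as are $\kappa-\ell$ and $1-\cos\psi$. By (11), $re^\sigma$ has a finite positive limit. Since $\kappa\ge1/2$,
$$t'=\frac{r^{2-\ell}}{a\kappa(1+w)}=\frac{r^{2-\ell}}{a\ell}\,\big(1+R(\sigma)\big)\quad\text{with }R\text{ integrable.}$$

If $\ell=2$, then $t-\sigma/(2a)$ converges, so $re^{2at}$ has a finite positive limit.

If $\ell>2$, dominated convergence shows that $R$ contributes $o(e^{(\ell-2)\sigma})$ to $t$. Hence $t\sim r^{2-\ell}/(a\ell(\ell-2))$.

In both cases, (6) follows from $x=ru$ and the convergence of $u$. ∎

### B.4 Proof of Theorem 1

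For the flow, (2) gives $\frac d{dt}F_i\le-\|g\|^2$. Let $x^*$ be a cluster point, and set $d=g(x)$, $E=\int_t^\infty\|g\|^2$ and $\eta=0$. Each $F_i(x(t))$ decreases to $F_i(x^*)$, so $E$ is finite and (C1)–(C3) hold. Moreover $E>0$, because the curve is not eventually constant. Proposition 1 applies.

For (4), let $L$ be a Lipschitz constant of all $\nabla F_i$ on a ball containing the iterates. Discard finitely many steps so that $L\mu_k\le1/4$, and interpolate linearly with $x(t_k)=x_k$. On $(t_k,t_{k+1})$ put
$$g_k=g(x_k),\qquad\mu(t)=\mu_k,\qquad d(t)=\sum_i\lambda_i(x_k)\nabla F_i(x(t)).$$
Then $\dot x=-g_k$ and $\|d-g_k\|\le L\mu_k\|g_k\|$. By (2),
$$\tfrac d{dt}F_i(x(t))\le-(1-L\mu_k)\|g_k\|^2.$$
Therefore $E(t)=\int_t^\infty(1-L\mu)\|\dot x\|^2$ is finite and positive, and (C1)–(C3) hold with $\eta=O(\mu(t))=O(t^{-\chi})$. Apply Proposition 1 and restrict to the times $t_k$. ∎

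### B.5 Proof of Theorem 2

All constants below refer to a compact set containing the trajectory.

**Distance to the feasible set.** Strong convexity gives $\|\nabla q\|^2\ge2cq$, so $\dot q\le-\rho cq$ by (5). Set $c_0=\rho c/12$ and $s(t)=e^{-c_0t}$. Then
$$\operatorname{dist}(z,\mathcal G)\le\|\omega-\omega^*(\alpha)\|\le\sqrt{2q/c}=O(s^6).$$
Since $\nabla q$ vanishes on $\mathcal G$, also $\|\nabla q(z)\|=O(s^6)$.

**Descent.** Suppose $z\notin\mathcal G$. Comparison with the feasible vector $-\frac\rho2\nabla q$ in (5) shows that $D(z)$ is bounded. The optimality conditions for (5) give $\lambda\in\Delta$ and $\nu\ge0$ such that
$$D=-\sum_i\lambda_i\nabla F_i-\nu\nabla q,\qquad\max_i\langle\nabla F_i,D\rangle=-\|D\|^2+\tfrac\rho2\nu\|\nabla q\|^2.$$
The first identity shows that $\nu\|\nabla q\|$ is bounded. Hence
$$\tfrac d{dt}F_i(z)\le-\|\dot z\|^2+O(s^6).\tag{14}$$

**Projection.** For large $t$, let $y$ be the nearest point of $\mathcal G$ to $z$, and let $P$ be the orthogonal projector onto $T_y\mathcal G$. The nearest-point map is smooth near $\mathcal G$, with derivative $P$ at $y$. Thus $\dot y=P\dot z+O(s^6)$.

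Since $\nabla q=0$ on $\mathcal G$ and the Hessian is symmetric, $P\nabla^2q(y)=0$. So $\|P\nabla q(z)\|=O(\|z-y\|^2)$. On the other hand,
$$\|\nabla q(z)\|\ge c\|\omega-\omega^*(\alpha)\|\ge c\|z-y\|.$$
It follows that $\nu P\nabla q=O(s^6)$, and
$$\dot y=-\sum_i\lambda_i\nabla^{\mathcal G}F_i(y)+O(s^6).\tag{15}$$
When $z\in\mathcal G$, both (14) and (15) hold by the definition of $D$ and (2).

**Reduction to Proposition 1.** By (14) and boundedness, each $F_i(z(t))$ converges. For a cluster point $y^*$ of $y$, integrating (14) gives a constant $C_1$ with
$$F_i(y(t))-F_i(y^*)\ge\int_t^\infty\|\dot y\|^2-C_1s^6.$$
On $\mathcal M=\mathcal G\times\mathbb R$, consider
$$x=(y,s),\qquad\hat F_i(y,s)=F_i(y)+\tfrac{c_0}2s^2+C_1s^6,\qquad E=\int_t^\infty\|\dot x\|^2=\int_t^\infty\|\dot y\|^2+\tfrac{c_0}2s^2.$$
With $d=-\dot x$ and $\eta=0$, conditions (C1) and (C3) hold for the $\hat F_i$ at $x^*=(y^*,0)$. By (15), the distance in (C2) is $O(s^5)$. This is at most $E^2$ for large $t$, since $E\ge c_0s^2/2$.

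Proposition 1 shows that $y\to y^*$ and that $y^*$ is Pareto stationary on $\mathcal G$. If $\ell=2$, the convergence is at least exponential. If $\ell>2$, the last coordinate of $v$ in (6) is zero, so its $y$-component is non-zero. Since $z-y=O(s^6)$, the theorem follows with $z^*=y^*$. ∎

## C Synthetic MOBLO

We prove Theorem 3. Write $x=(u,y_1,y_2)\in\mathbb C\times\mathbb R^2$, and put $s=y_1-y_2$ and $b=y_2$. For $\xi\in\mathbb C$, define
$$H_\xi(x)=\tfrac12(1-s)^2-\tfrac12s(1-s)(|u|^2-1)+\operatorname{Re}\big(\bar\xi\,u\,(s+\mathrm ib)\big).$$
The objectives are $F_j=H_{\xi_j}$ with $\xi_j=5e^{2\pi\mathrm ij/3}$, for $j=1,2,3$. The map $\lambda\mapsto\sum_j\lambda_j\xi_j$ identifies $\Delta$ with a triangle containing the disc $|\xi|\le5/2$. Since $H_\xi$ is affine in $\xi$, system (7) becomes
$$\dot x=-\nabla H_\xi(x),\qquad\dot\xi=\gamma(\xi^*(x)-\xi),$$
where $\xi^*(x)$ minimizes $\|\nabla H_\xi(x)\|$ over the triangle.

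**Choice of the orbit.** For $s\in(0,1)$, let $b$ be the positive root of
$$b(1+s^2+b^2)=s.\tag{16}$$
It depends continuously on $s$ and lies in $(s/3,s)$. So $(1-s)/b$ takes every value in $(0,\infty)$. Choose $s$ with $(1-s)/b=\gamma$.

**The weights.** For $|u|=1$, write $\xi=(1-s)(1+e)u$ with $e=e_1+\mathrm ie_2$. Direct differentiation gives
$$\nabla H_\xi=(1-s)\Big(\big(e(s-\mathrm ib)-\mathrm ib\big)u,\ e_1,\ e_2-e_1\Big).\tag{17}$$
Its squared norm, divided by $(1-s)^2$, is
$$(s^2+b^2)(e_1^2+e_2^2)+b^2+2b^2e_1-2sbe_2+e_1^2+(e_2-e_1)^2.$$
By (16), this strictly convex quadratic is minimized at $(e_1,e_2)=(0,b^2)$, with value $b^2(1-sb)$. The corresponding $\xi$ has modulus below $\sqrt2$, so it lies in the triangle. Hence
$$\xi^*(x)=(1-s)(1+\mathrm ib^2)u,\qquad\|g(x)\|^2=(1-s)^2b^2(1-sb).$$

**The periodic solution.** Keep $y_1$ and $y_2$ fixed, and set
$$\Omega=(1-s)b=\gamma b^2,\qquad u(t)=\exp(\mathrm i\Omega t),\qquad\xi(t)=(1-s)u(t).$$
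Equation (17) with $e=0$ gives $\dot x=-\nabla H_\xi$. Also $\gamma(\xi^*-\xi)=\mathrm i\gamma b^2\xi=\dot\xi$. So this is a periodic solution of (7).

By (16), $sb\le s^2/(1+s^2)\le1/2$, and therefore $\|g\|\ge\Omega/\sqrt2$. If $s\le1/2$, then $\Omega=(1-s)^2/\gamma\ge1/(4\gamma)$. If $s\ge1/2$, then $\Omega=\gamma b^2\ge\gamma/36$. In both cases $\|g\|\ge\min\{\gamma,1/\gamma\}/60$. ∎

For a given $\gamma$, translating the three vertices by $\xi(0)$ makes this solution start from uniform weights, since the translated triangle still contains the disc $|\xi|\le\sqrt2$. To obtain an instance of (1), take $\alpha=x$ and $f(\alpha,\omega)=\omega^2/2$. Then $\nabla q$ is orthogonal to every $\nabla F_j$, so the barrier acts only on $\omega$. The UL variable and the weights of the FORUM flow with momentum then follow (7).
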